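# Distributed Block-Coordinate Krasnosel'skiĭ–Mann Iterations with Infinitely Many Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distributed random block-coordinate Krasnosel'skiĭ–Mann iteration, with exact operator evaluations, for finding a common fixed point of nonexpansive operators. The Hilbert space is split into countably many blocks, and block $l$ is updated with an arbitrary probability $p_l>0$. The usual analysis uses a norm with weights $1/p_l$, in which the initial error may now be infinite.

Suppose that the network is jointly strongly connected, that the network and relaxation parameters are periodic, and that the operators satisfy a two-point form of power regularity. The last condition holds for power regular affine operators, and whenever one operator is a strict contraction. It is proved that the mean-square distance of the $k$-th iterate to the solution set is at most $C\sum_l\|e_l\|^2/(1+kp_l)$. Here $e_l$ is the initial error in block $l$, and $C$ depends neither on the number of blocks nor on their probabilities. For a unique solution and a common initial point, this characterizes every polynomial rate slower than $1/k$, instance by instance. Under ordinary global power regularity, the bound holds up to a squared logarithm.

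Three limitations are also established. For a linear strict contraction, the iterates can converge in mean square and yet be almost surely unbounded. Over a nonperiodic network they can be unbounded in mean square. Without regularity, no algorithm that accesses finitely many coordinates per iteration converges on all instances.

## I. Introduction

Many multi-agent problems, including the distributed solution of linear equations [2], ask for a common fixed point of operators held by different agents [3]. Li and Feng [1] treated this problem for nonexpansive operators in Hilbert spaces over time-varying directed networks. To lower the cost of an iteration, they proposed a block-coordinate Krasnosel'skiĭ–Mann (KM) iteration in which every agent updates a random subset of $m$ blocks. They also introduced power regularity in order to obtain rates.

If the space is infinite-dimensional and $m$ is finite, some block is itself infinite-dimensional. To process finitely many numbers at each iteration, one needs infinitely many blocks, and the probabilities $p_l$ must then tend to zero.

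The standard theory does not cover this case. Following [4], [5], the analyses in [1], [6]–[8] rest on the weighted squared norm $\sum_l\|x_l\|^2/p_l$. When $\inf_lp_l=0$, this quantity need not be finite at the initial point. Even with finitely many blocks, the resulting bounds allow the squared error to grow by a factor $\max_lp_l/\min_lp_l$ before it decays. Recent rate results for other stochastic KM schemes also use Fejér or supermartingale inequalities [9], [10].

Minimization problems are easier, because the objective decreases along the iterations [11]. For symmetric quadratic problems, Griebel and Oswald [12] analyzed stochastic subspace correction with infinitely many subspaces, which is the closest earlier work. A general nonexpansive operator has no such objective. To the best of the author's knowledge, mean-square convergence with infinitely many blocks was not known even for one agent and a nonsymmetric linear contraction.

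The contributions are as follows.

1. For all nonexpansive operators with a common fixed point, over uniformly jointly strongly connected networks, the time-averaged squared residual is bounded by a multiple of $\sum_l\|e_l\|^2/(1+kp_l)$ (Theorem 1).
2. The main result gives this bound for the mean-square distance of the last iterate, under periodicity and two-point power regularity (Theorem 2). The constant does not involve the probabilities. On a fixed network, the result extends to an algorithm that transmits only the updated blocks and allows each agent its own probabilities (Theorem 3).
3. The conclusion of Theorem 2 cannot be upgraded to almost sure convergence, and it fails over general time-varying networks (Theorem 4). Without regularity, no coordinate algorithm converges on all instances (Theorem 5).

The almost sure divergence rules out a supermartingale proof of Theorem 2. The proof instead compares a trajectory with a delayed copy of itself, and shows that the expected residual cannot have narrow peaks in time. It borrows the suffix comparison of Shamir and Zhang [13], and the hole-filling and Campanato arguments of elliptic regularity theory [14].

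Section II formulates the problem. Sections III and IV present the convergence results and their limits. All proofs are in Section V, and Section VI concludes.

## II. Preliminaries and Problem Statement

*Notations:* Let $\mathcal H=\bigoplus_{l\in\mathcal L}\mathcal H_l$ be a separable real Hilbert space, where $\mathcal L$ is finite or countable, and let $[N]=\{1,\dots,N\}$. For $x=(x_1,\dots,x_N)\in\mathcal H^N$, the $l$-th block of $x_i$ is $x_{il}$, and $\|x\|^2=\sum_i\|x_i\|^2$. Write $\mathbf 1v=(v,\dots,v)$, $\bar x=\frac1N\sum_ix_i$ and $Jx=x-\mathbf 1\bar x$. An $N\times N$ matrix acts by $(Ax)_i=\sum_ja_{ij}x_j$. Its norm is at most $\sqrt N$ if it is row-stochastic. The distance to a set $S$ is $d_S$.

Agent $i$ holds a nonexpansive operator $F_i:\mathcal H\to\mathcal H$ with blocks $F_{il}$. Throughout, $X^*=\bigcap_i\mathrm{Fix}(F_i)$ is assumed nonempty. It is closed and convex. The operators $G_i=Id-F_i$ are $2$-Lipschitz, and nonexpansiveness is equivalent to
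$$2\langle G_i(a)-G_i(a'),a-a'\rangle\ge\|G_i(a)-G_i(a')\|^2.\tag{1}$$
The error of $x\in\mathcal H^N$ is measured by
$$D(x)=\min_{x^*\in X^*}\|x-\mathbf 1x^*\|,$$
which accounts for both disagreement and distance to $X^*$.

The distributed block-coordinate KM (D-BKM) iteration of [1], started from a deterministic $x_0\in\mathcal H^N$, is
$$\hat x_k=A_kx_k,\qquad x_{il,k+1}=\hat x_{il,k}+b_{il,k}\,\alpha_{i,k}\big(F_{il}(\hat x_{i,k})-\hat x_{il,k}\big).\tag{2}$$

**Assumption 1.** The matrices $A_k$ are row-stochastic with positive diagonals, and their positive entries are at least $\underline a>0$. The union of the graphs of any $Q$ consecutive matrices is strongly connected. Moreover, $\alpha_{i,k}\in[\underline\alpha,1-\underline\alpha]$ for some $\underline\alpha\in(0,1/2]$.

The sequence $(A_k,\alpha_{1,k},\dots,\alpha_{N,k})_{k\ge0}$ is called the *schedule*. It is deterministic unless stated otherwise.

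**Assumption 2.** The arrays $b_k=(b_{il,k})\in\{0,1\}^{[N]\times\mathcal L}$ are independent and identically distributed over $k$, and $\mathbb P(b_{il,k}=1)=p_l>0$.

The entries of one array may be dependent. If $\sum_lp_l<\infty$, the blocks are finite-dimensional and $x_0=0$, then every iteration almost surely (a.s.) evaluates, stores and transmits finitely many numbers.

**Definition 1.** Let $\kappa\ge1$.

1. The family $\{F_i\}$ is *power regular* [1] if $d_{X^*}(v)\le\kappa\sum_i\|G_i(v)\|$ for all $v\in\mathcal H$.
2. It is *uniformly power regular* if there is a closed subspace $V$ such that every $G_i$ is invariant under translations by $V$, and
$$d_V(v)\le\kappa\sum_i\|G_i(a_i+v)-G_i(a_i)\|\qquad\forall\,v,a_1,\dots,a_N\in\mathcal H.\tag{3}$$

Taking all $a_i$ equal to a point $x^*\in X^*$ shows that the two-point condition 2) implies 1), with $X^*=x^*+V$.

**Example 1.** For affine operators the two notions coincide, and $V$ is the common kernel of the linear parts of the $G_i$. If one $F_i$ is a strict contraction with factor $\rho$, then (3) holds with $V=\{0\}$ and $\kappa=1/(1-\rho)$, whatever the other operators are.

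The following standard fact on $A^{t:s}=A_{t-1}\cdots A_s$, with $A^{s:s}=I$, will be used.

**Lemma 1** ([15]; [1, Lemma 1]). Under Assumption 1, there are probability vectors $\pi_k$ such that
$$\pi_k^\top=\pi_{k+1}^\top A_k,\qquad\pi_{i,k}\ge\underline\pi,\qquad|[A^{t:s}]_{ij}-\pi_{j,s}|\le\varpi\xi^{t-s}\quad(t\ge s).$$
The constants $\underline\pi>0$, $\varpi>0$ and $\xi\in(0,1)$ depend only on $N,Q,\underline a$.

Below, $C$ denotes a constant that may change from line to line. It depends only on $N,Q,\underline a,\underline\alpha$ and, for a periodic schedule, on the period.

## III. The D-BKM Iteration with Arbitrary Block Probabilities

The results are expressed through
$$K(k)=\inf_{x^*\in X^*}\sum_{i=1}^N\sum_{l\in\mathcal L}\frac{\|x_{il,0}-x_l^*\|^2}{1+kp_l}.\tag{4}$$
A block contributes essentially its whole initial error until time $1/p_l$, when it is first expected to be updated. Clearly $K(k)\le D(x_0)^2$. By dominated convergence, $K(k)\to0$ for every initial point and all probabilities.

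**Theorem 1.** Under Assumptions 1 and 2, for all $i,j\in[N]$ and $k\ge1$,
$$\frac1k\sum_{t=0}^{k-1}\mathbb E\big(\|F_j(x_{i,t})-x_{i,t}\|^2+\|x_{i,t}-x_{j,t}\|^2\big)\le CK(k).$$
If $\{F_i\}$ is power regular, then also $\mathbb E\,D\big(\frac1k\sum_{t<k}x_t\big)^2\le C\kappa^2K(k)$.

*Proof.* See Section V-A. ∎

The main result concerns the iterates themselves.

**Theorem 2.** Let Assumptions 1 and 2 hold.

1. If the schedule is periodic and $\{F_i\}$ is uniformly power regular, then for all $k\ge0$,
$$\mathbb E\,D(x_k)^2\le C\kappa^8K(k).\tag{5}$$
2. If the schedule is periodic and $\{F_i\}$ is power regular, then $\mathbb E\,D(x_k)^2\le C\kappa^4\ln^2(k+2)\,K(k)$.
3. Let the schedule be random, strictly stationary and independent of $\{b_k\}$, and let it satisfy Assumption 1 a.s. with deterministic constants. If $\{F_i\}$ is uniformly power regular and the agents have a common initial point, then $\mathbb E\,D(x_k)^2\to0$.

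*Proof.* See Section V-A. ∎

If the solution is unique, statements 1) and 3) give strong convergence of every agent in mean square. The bound (5) also has a converse.

**Corollary 1.** Assume the hypotheses of Theorem 2, statement 1).

1. Let $X^*=\{x^*\}$ and $x_0=\mathbf 1v$, and put $\tau(s)=\sum_{l:\,p_l\le s}\|v_l-x_l^*\|^2$. For $k\ge1$,
$$\tfrac12\,\tau\Big(\frac1{2Nk}\Big)\le\mathbb E\|x_{i,k}-x^*\|^2\le C\kappa^8\int_0^\infty\frac{\tau(s/k)}{(1+s)^2}\,ds.\tag{6}$$
Hence, for $0<\gamma<1$, the mean-square error is $O(k^{-\gamma})$ if and only if $\tau(s)=O(s^\gamma)$ as $s\to0$.
2. If $p_0=\inf_lp_l>0$, then $\mathbb E\,D(x_k)^2\le C'e^{-p_0k/C'}D(x_0)^2$, where $C'$ depends only on $C$ and $\kappa$.

*Proof.* See Section V-A. ∎

**Remark 1.** The lower bound in (6) counts only blocks that have never been activated. In the stated range of exponents, no method that leaves those blocks unchanged can therefore have a better rate. Linear convergence with finitely many blocks is known for centralized contractions [6]. The new feature of statement 2) is that its prefactor does not involve the probabilities.

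Iteration (2) exchanges all blocks and requires the agents to use the same probabilities. On a fixed network, both restrictions can be removed. For $\alpha\in(0,1)$, consider
$$x_{il,k+1}=x_{il,k}+b_{il,k}\,\alpha\Big(\frac12\sum_ja_{ij}x_{jl,k}+\frac12F_{il}(x_{i,k})-x_{il,k}\Big).\tag{7}$$
Here an agent requests from its neighbors only the blocks that it updates.

**Theorem 3.** Let $A$ be row-stochastic, with a positive diagonal and a strongly connected graph, and let $\{F_i\}$ be uniformly power regular. Let the arrays $b_k$ be independent and identically distributed, with arbitrary $p_{il}=\mathbb P(b_{il,k}=1)>0$. Then (7) satisfies, for every $x^*\in X^*$,
$$\mathbb E\,D(x_k)^2\le C''\sum_{i,l}\frac{\|x_{il,0}-x_l^*\|^2}{1+kp_{il}},$$
where $C''$ depends only on $A$, $\alpha$ and $\kappa$.

*Proof.* See Section V-A. ∎

In particular, one agent may update one coordinate at each iteration, with unequal probabilities that no agent needs to know.

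## IV. Limits of Convergence

In this section $\mathcal H=\ell^2$, the blocks are single coordinates, and the relaxation parameters in (2) equal a fixed but arbitrary $\alpha\in(0,1)$.

**Theorem 4.** The following statements hold for iteration (2).

1. Let $N=1$ and let Assumption 2 hold with $\inf_lp_l=0$. There are an orthogonal projection $F_1$ and an initial point for which $\sup_k\|x_k\|=\infty$ a.s.
2. Let $N=2$ and let Assumption 2 hold with $\inf_lp_l=0$. There are linear strict contractions $F_1,F_2$, deterministic row-stochastic matrices $A_k$ with entries in $\{1/3,2/3\}$, and a common initial point for which $\sup_k\mathbb E\|x_k\|^2=\infty$.
3. Let $N=1$. There are a linear strict contraction $F_1$, an initial point, and a distribution activating exactly one coordinate per iteration, with all $p_l>0$, such that
$$\mathbb E\|x_k\|^2\to0\qquad\text{and}\qquad\sup_k\|x_k\|=\infty\ \text{ a.s.}$$

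*Proof.* See Section V-B. ∎

**Remark 2.** By statement 1), the a.s. weak convergence theorems of [1], [5] fail whenever $\inf_lp_l=0$. It also explains why Theorem 2 concerns the distance to $X^*$. Statement 2) shows that Assumption 1 alone does not suffice for the last iterate. It is analogous to the failure of maximal regularity for time-dependent forms [16]. In statement 3), no nonnegative supermartingale can dominate a positive multiple of $\|x_k\|^2$, since it would be a.s. bounded.

Finally, call a possibly randomized procedure a *coordinate algorithm* if each iteration makes finitely many adaptive queries and then outputs a point $x_k\in\ell^2$. A query consists of a finitely supported $x$ and an index $l$, and its answer is the $l$-th coordinate of $F(x)$. Memory and computation are unrestricted.

**Theorem 5.** No coordinate algorithm converges weakly a.s. to the fixed point of every affine nonexpansive $F:\ell^2\to\ell^2$ that has a unique fixed point.

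*Proof.* See Section V-B. ∎

## V. Convergence Analysis: Proofs of Theorems 1–5

### A. Proofs of Theorems 1–3

For $u\in\mathcal H$, put $|||u|||^2=\sum_l\|u_l\|^2/p_l\in[0,\infty]$, and sum over agents for $u\in\mathcal H^N$. Note that $\|u\|\le|||u|||$. For a row-stochastic matrix $A$, define the residual map
$$\Phi_A(x)=\big(Jx,\;G_1((Ax)_1),\dots,G_N((Ax)_N)\big)\in\mathcal H^{2N},$$
and write $\Phi_k=\Phi_{A_k}$. It vanishes at $\mathbf 1x^*$ for all $x^*\in X^*$.

The first lemma is the weighted inequality of [4], [5], modified so that a part of the error is left outside the weighted norm.

**Lemma 2.** Let $x_k$ and $x_k'$, $k\ge s$, follow (2) with the same activations, from deterministic points $x_s,x_s'$. Write $x_s-x_s'=u+z$ with $|||u|||<\infty$, and set $z_k=A^{k:s}z$ and $u_k=x_k-x_k'-z_k$. Then, for $t>s$,
$$\mathbb E|||u_t|||^2+\sum_{k=s}^{t-1}\mathbb E\|\Phi_k(x_k)-\Phi_k(x_k')\|^2\le C\Big(|||u|||^2+\sum_{k=s}^{t-1}\|z_k\|^2\Big).\tag{8}$$

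*Proof.* Let $y_k=x_k-x_k'$ and $g_{i,k}=G_i(\hat x_{i,k})-G_i(\hat x_{i,k}')$, and let a hat denote multiplication by $A_k$. Then
$$u_{il,k+1}=\hat u_{il,k}-\alpha_{i,k}b_{il,k}\,g_{il,k}.$$
Let $\mathcal F_k$ be generated by $b_0,\dots,b_{k-1}$. Expand the square in each block, divide by $p_l$, and sum over $l$ to obtain
$$\mathbb E\big(|||u_{i,k+1}|||^2\mid\mathcal F_k\big)=|||\hat u_{i,k}|||^2-2\alpha_{i,k}\langle\hat u_{i,k},g_{i,k}\rangle+\alpha_{i,k}^2\|g_{i,k}\|^2.$$
For each $k$, the norm $\|y_k\|$ has a deterministic bound, so all terms are integrable by induction.

Now use $\hat u_{i,k}=\hat y_{i,k}-\hat z_{i,k}$, inequality (1), the bound $\alpha_{i,k}(1-\alpha_{i,k})\ge\underline\alpha/2$, and Young's inequality. The right-hand side is at most
$$|||\hat u_{i,k}|||^2-\frac{\underline\alpha}4\|g_{i,k}\|^2+\frac4{\underline\alpha}\|\hat z_{i,k}\|^2.$$
By convexity and Lemma 1,
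$$\sum_i\pi_{i,k+1}|||\hat u_{i,k}|||^2\le\sum_i\pi_{i,k}|||u_{i,k}|||^2.$$
Multiplying by $\pi_{i,k+1}$ and summing over $i$ and $k$ thus bounds $\mathbb E|||u_t|||^2+\sum_{k=s}^{t-1}\mathbb E\|g_k\|^2$ by the right-hand side of (8).

It remains to bound the disagreement. One has
$$y_k=A^{k:s}y_s-\sum_{j=s}^{k-1}A^{k:j+1}w_j,\qquad\|w_j\|\le\|g_j\|,$$
and $\|JA^{k:j}\|\le N\varpi\xi^{k-j}$ by Lemma 1. Young's convolution inequality gives
$$\sum_{k=s}^{t-1}\|Jy_k\|^2\le C\Big(\|y_s\|^2+\sum_{k=s}^{t-1}\|g_k\|^2\Big).$$
Since $\|y_s\|^2\le2|||u|||^2+2\|z\|^2$, (8) follows. ∎

By Assumption 2, Lemma 2 also applies conditionally on $\mathcal F_s$ when the data at time $s$ are $\mathcal F_s$-measurable.

**Lemma 3.** Let $A$ be row-stochastic and $x,x'\in\mathcal H^N$.

1. For all $i,j$, one has $\|G_j(x_i)\|+\|x_i-x_j\|\le C\|\Phi_A(x)\|$. Under power regularity, $D(x)\le C\kappa\|\Phi_A(x)\|$.
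2. Under uniform power regularity, $\min_{v\in V}\|x-x'-\mathbf 1v\|\le C\kappa\|\Phi_A(x)-\Phi_A(x')\|$.

*Proof.* All points $x_i$ and $(Ax)_j$ lie within $\|Jx\|$ of $\bar x$, and each $G_j$ is $2$-Lipschitz. This gives the first inequality and also $\|G_j(\bar x)\|\le C\|\Phi_A(x)\|$. Since $D(x)\le\|Jx\|+\sqrt N\,d_{X^*}(\bar x)$, statement 1) follows.

For statement 2), let $y=x-x'$. Apply (3) with $v=\bar y$ and $a_i=(Ax')_i$. Because $\|a_i+\bar y-(Ax)_i\|\le\|Jy\|$,
$$d_V(\bar y)\le\kappa\sum_i\big(\|G_i((Ax)_i)-G_i((Ax')_i)\|+2\|Jy\|\big).$$
The minimum in question is at most $\|Jy\|+\sqrt N\,d_V(\bar y)$. ∎

The next lemma passes from averages to individual terms.

**Lemma 4.** Let $\{r_t\}_{t\ge0}$ be real numbers and $\Gamma\ge0$. Suppose that for each integer $h\ge1$ there are numbers $\psi_t^h$ with
$$|r_{t+h}-r_t|^2\le\psi_t^h,\qquad\sum_{t\ge0}\psi_t^h\le h\Gamma^2.\tag{9}$$
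For $2^n\le T+1$, let $\mu_n$ be the mean of $r_{T-2^n+1},\dots,r_T$. Then $|r_T-\mu_n|\le n\Gamma/2$. If, in addition, some $M\ge1$ satisfies
$$\sum_{t=t_0}^{t_1}\psi_t^h\le M(t_1-t_0+1)\,\psi_{t_0}^h\qquad\forall\,h\ge1,\ 0\le t_0\le t_1,\tag{10}$$
then
$$|r_T-\mu_n|\le3M\Gamma\Big(\frac{2^n}{T+1}\Big)^{1/(2M)}.\tag{11}$$

*Proof.* Fix $j<n$ and $h=2^j$. For $0\le m\le T-h+1$, let $S(m)$ be the sum of the last $m$ terms of $\psi_0^h,\dots,\psi_{T-h}^h$. By the Cauchy–Schwarz inequality,
$$|\mu_j-\mu_{j+1}|=\frac1{2h}\Big|\sum_{t=T-2h+1}^{T-h}(r_{t+h}-r_t)\Big|\le\frac12\sqrt{S(h)/h}.\tag{12}$$
Since $\mu_0=r_T$ and $S(h)\le h\Gamma^2$, the first claim follows.

Condition (10) gives $S(m)\le Mm\,(S(m)-S(m-1))$. Hence
$$S(m-1)\le\Big(1-\frac1{Mm}\Big)S(m)\le\Big(\frac m{m+1}\Big)^{1/M}S(m).$$
Apply this for $h<m\le T-h+1$ and use $2h\le T+1$:
$$S(h)\le\Big(\frac{h+1}{T-h+2}\Big)^{1/M}h\Gamma^2\le\Big(\frac{4h}{T+1}\Big)^{1/M}h\Gamma^2.$$
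With $\theta=1/(2M)$, summing (12) over $j<n$ yields
$$|r_T-\mu_n|\le\frac{4^\theta\,\Gamma}{2(2^\theta-1)}\Big(\frac{2^n}{T+1}\Big)^\theta.$$
Since $4^\theta\le2$ and $2^\theta-1\ge\theta\ln2$, this proves (11). ∎

*Proof of Theorem 1.* Fix $x^*\in X^*$ and $k\ge1$. Apply Lemma 2 on $[0,k]$ with the constant trajectory $x'=\mathbf 1x^*$. Let $u$ consist of the blocks of $x_0-\mathbf 1x^*$ with $kp_l\ge1$, and let $z$ consist of the others. Then $\|z_t\|^2\le N\|z\|^2$, and $|||u|||^2+k\|z\|^2$ is at most $2k$ times the sum in (4). Taking the infimum over $x^*$ gives
$$\sum_{t=0}^{k-1}\mathbb E\|\Phi_t(x_t)\|^2\le CkK(k).\tag{13}$$
Both claims follow from Lemma 3 and the convexity of $D^2$. ∎

*Proof of Theorem 2.* Let $\omega$ be the period in statements 1) and 2), and let $\omega=1$ in statement 3). In the latter case, the whole schedule is included in $\mathcal F_0$, and Lemma 2 and (13) are applied conditionally on it. Put
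$$r_t=\big(\mathbb E\|\Phi_{t\omega}(x_{t\omega})\|^2\big)^{1/2}.$$

*Step 1: a delayed copy.* Fix $h\ge1$ and put $s=h\omega$. Let $x_k'$, $k\ge s$, start from $x_s'=x_0$ and use the same schedule and activations as $x_k$. Define
$$\psi_t^h=\mathbb E\|\Phi_k(x_k)-\Phi_k(x_k')\|^2,\qquad k=s+t\omega.$$
The joint law of the schedule and the activations is invariant under a shift by $s$. Therefore $\Phi_k(x_k')$ has the same law as $\Phi_{t\omega}(x_{t\omega})$. The triangle inequality in $L^2$ gives $|r_{t+h}-r_t|^2\le\psi_t^h$.

*Step 2: the total discrepancy is linear in $h$.* Let $x^*$ attain $D(x_0)$. Apply Lemma 2 on $[0,s]$ to $x$ and $\mathbf 1x^*$, with $u=0$. This gives
$$\mathbb E|||x_s-A^{s:0}x_0|||^2\le Ch\,D(x_0)^2.\tag{14}$$
Next, apply Lemma 2 from time $s$ to $x$ and $x'$, with
$$u=x_s-A^{s:0}x_0,\qquad z=A^{s:0}x_0-x_0.$$
For a common initial point, $z=0$. For a periodic schedule, $A^{k:s}=A^{k-s:0}$, so
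$$z_k=(A^{k:0}-A^{k-s:0})(x_0-\mathbf 1x^*).$$
Both matrices are within $N\varpi\xi^{k-s}$ of $\mathbf 1\pi_0^\top$ in norm. In either case, $\sum_{k\ge s}\|z_k\|^2\le CD(x_0)^2$. Together with (14), this proves (9) with $\Gamma=CD(x_0)$.

*Step 3: the local inequality.* Assume uniform power regularity, and let $k_0=s+t_0\omega$. By Lemma 3, there is an $\mathcal F_{k_0}$-measurable $v\in V$ such that $z=x_{k_0}-x_{k_0}'-\mathbf 1v$ satisfies
$$\|z\|\le C\kappa\,\|\Phi_{k_0}(x_{k_0})-\Phi_{k_0}(x_{k_0}')\|.$$
The sequence $x_k'+\mathbf 1v$ also follows (2), and it has the same residuals $\Phi_k$ as $x_k'$. Apply Lemma 2 from time $k_0$ to $x$ and $x'+\mathbf 1v$, with $u=0$. Taking expectations gives (10) with $M=C\kappa^2$.

*Step 4: periodic schedules.* Choose $n$ with $(T+1)/2<2^n\le T+1$. By (13), $\mu_n\le CD(x_0)$. Put $\Lambda_k=\kappa^4$ in statement 1) and $\Lambda_k=\ln^2(k+2)$ in statement 2). Lemma 4 gives $r_T^2\le C\Lambda_TD(x_0)^2$.

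One iteration multiplies $D$ by at most $3\sqrt N$. Lemma 3 therefore yields, also between multiples of $\omega$,
$$\mathbb E\,D(x_k)^2\le C\kappa^2\Lambda_k\,D(x_0)^2.\tag{15}$$
Every shift of the schedule is periodic and satisfies Assumption 1 with the same constants. Applying (15) conditionally on $\mathcal F_t$ gives
$$\mathbb E\,D(x_k)^2\le C\kappa^2\Lambda_k\,\mathbb E\,D(x_t)^2\qquad(0\le t<k).$$
Average over $t$, and use Lemma 3 and (13). The result is $\mathbb E\,D(x_k)^2\le C\kappa^4\Lambda_kK(k)$ for $k\ge1$. Since $K(0)=D(x_0)^2$, statements 1) and 2) follow.

*Step 5: stationary schedules.* Fix $\delta\in(0,1)$. For large $T$, choose $n$ with $\delta/2<2^n/(T+1)\le\delta$. By (13), $\mu_n^2\le CK(T+1)/\delta\to0$. Hence (11) gives $\limsup_Tr_T\le3M\Gamma\delta^{1/(2M)}$. Let $\delta\to0$ and apply Lemma 3. ∎

*Proof of Corollary 1.* With probability at least $1-Nkp_l$, no agent activates block $l$ before time $k$. In that event $x_{il,k}=v_l$, which proves the lower bound in (6). The upper bound follows from (5) and
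$$\frac1{1+kp_l}=\int_{kp_l}^\infty\frac{ds}{(1+s)^2}.$$
The equivalence follows because $\tau$ is bounded and nondecreasing, and $\int_0^\infty s^\gamma(1+s)^{-2}ds<\infty$.

For statement 2), note that $K(k)\le D(x_0)^2/(1+kp_0)$. Apply (5) conditionally on successive intervals of length $\lceil2C\kappa^8/p_0\rceil$. Each full interval halves $\mathbb E\,D^2$, and the remaining interval multiplies it by at most $C\kappa^8$. ∎

*Proof of Theorem 3.* In this proof, constants may depend on $A$. Let $\pi$ be the positive stationary distribution of $A$, and equip $\mathcal H^N$ with $\|x\|_\pi^2=\sum_i\pi_i\|x_i\|^2$. In this norm $A$ is nonexpansive, and so is
$$\mathbf F(x)=\tfrac12Ax+\tfrac12\big(F_i(x_i)\big)_{i\in[N]}.$$
Iteration (7) is the one-agent iteration (2) for $\mathbf F$, with blocks indexed by $(i,l)$. The map $\mathbf G=Id-\mathbf F$ vanishes on $\mathbf 1X^*$ and is invariant under translations by $\mathbf 1V$.

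Given $x,x'$, choose $v\in V$ minimizing the norm of $w=x-x'-\mathbf 1v$. Put $g_i=G_i(x_i)-G_i(x_i')$. By translation invariance and (1), applied to $A$ and to each $F_i$,
$$4\langle\mathbf G(x)-\mathbf G(x'),w\rangle_\pi\ge\|(I-A)w\|_\pi^2+\|g\|_\pi^2.$$
The kernel of the matrix $I-A$ consists of the constant vectors, so $\|Jw\|\le C\|(I-A)w\|$. Lemma 3, with the identity matrix, gives $\|w\|^2\le C\kappa^2(\|Jw\|^2+\|g\|^2)$. Combining these inequalities yields
$$\|w\|_\pi\le C\kappa^2\|\mathbf G(x)-\mathbf G(x')\|_\pi.$$
Thus $\mathbf F$ is uniformly power regular with subspace $\mathbf 1V$, and $\mathrm{Fix}(\mathbf F)=\mathbf 1X^*$. The claim follows from (5). ∎

### B. Proofs of Theorems 4 and 5

Below, $e_l$ denotes the $l$-th standard basis vector.

*Proof of Theorem 4, statement 1).* Distinct coordinates $l_j,m_j$, $j\ge1$, will be chosen inductively. Let $F_1$ be the orthogonal projection onto the orthogonal complement of the vectors $j^{-2}e_{l_j}+e_{m_j}$, and let $x_0=\sum_jj^{-1}e_{m_j}$.

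Until $m_j$ is first activated, each activation of $l_j$ multiplies $x_{l_j}+j$ by $1-\alpha/(1+j^4)$. Choose an unused $l_j$. Then choose $k_j$ so that, with probability at least $1-2^{-j}$, the product of these factors up to time $k_j$ is at most $1/2$. Finally, choose an unused $m_j$ with $k_jp_{m_j}\le2^{-j}$.

It follows that $\|x_{k_j}\|\ge j/2$ with probability at least $1-2^{1-j}$. The Borel–Cantelli lemma completes the proof. ∎

*Proof of Theorem 4, statement 2).* Let $S_0,S_1$ be skew-symmetric operators of norm at most one, to be specified. With $\eta=1/37$, set
$$G_1=\eta(Id+4S_0-2S_1),\qquad G_2=\eta(Id+4S_1-2S_0).$$
Then $\|F_i\|^2\le(1-\eta)^2+36\eta^2=36/37$.

Let both rows of $A_k$ equal $(2/3,1/3)$ in mode $0$, and $(1/3,2/3)$ in mode $1$. The two agents then have the same $\hat x_{i,k}$, whose expectation is denoted by $m_k$. If $A_{k+1}$ is in mode $\sigma$ and $P=\mathrm{diag}(p_l)$, then
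$$m_{k+1}=m_k-\alpha\eta P(Id+2S_\sigma)m_k.\tag{16}$$

The construction proceeds in stages $n=1,2,\dots$, where stage $n$ begins at time $k_{n-1}$ and $k_0=0$. It uses $n+1$ new coordinates $l_0,\dots,l_n$. For $1\le j\le n$, define
$$S_{j\bmod2}\,e_{l_{j-1}}=-e_{l_j},\qquad S_{j\bmod2}\,e_{l_j}=e_{l_{j-1}}.$$
All unspecified values on basis vectors are zero. The span of these coordinates is invariant under (16). The stage consists of phases $j=1,\dots,n$, and phase $j$ uses mode $j\bmod2$ for $T_j$ steps.

During phase $j$, the pair $(l_{j-1},l_j)$ evolves independently of the other coordinates. If $p_{l_{j-1}}$ were zero, the pair would tend from $(1,0)$ to $(1,2)$. Hence, given $l_j$, one can choose $T_j$ so that its second entry exceeds $3/2$ after $T_j$ steps. By continuity, this remains true for all sufficiently small $p_{l_{j-1}}$.

Choose $l_n$ with $(1-p_{l_n})^{k_{n-1}}\ge1/2$. Then choose $T_n,l_{n-1},T_{n-1},\dots,T_1,l_0$ as above, with all probabilities at most $p_{l_n}$.

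If $m_{k_{n-1}}=e_{l_0}$, coordinates $l_j,\dots,l_n$ are still zero when phase $j$ starts. Consequently $\|m_{k_n}\|\ge(3/2)^n$. On the span of this stage, each earlier step differs from the identity by at most $p_{l_n}$ in norm. Thus $e_{l_0}$ is reached from some $m_0$ with $\|m_0\|\le2$.

The linear maps $m_0\mapsto m_{k_n}$ therefore have unbounded norms. By the uniform boundedness principle, $\{m_k\}$ is unbounded for some common initial point $m_0$. Finally, $\mathbb E\|x_k\|^2\ge\|m_k\|^2$. ∎

*Proof of Theorem 4, statement 3).* The operator combines a driver, whose coordinates make slowly decaying jumps, with planar systems that occasionally amplify those jumps.

*Step 1: the amplifier.* Let
$$W=\frac15\begin{pmatrix}1&2\\-2&1\end{pmatrix}.$$
Then $\|I-W\|^2=4/5$ and $W(1,2)^\top=(1,0)^\top$. For the coordinate iteration of $I-W$, call $q$ updates of the first coordinate followed by $q$ updates of the second a *cycle*. As $q\to\infty$, a cycle converges to the linear map
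$$(d_1,d_2)\mapsto(-2d_2,-4d_2).$$
Fix $q$ such that the two matrices differ entrywise by at most $1/2$. A cycle then preserves the cone $|d_1|\le|d_2|$, and on this cone it multiplies $|d_2|$ by at least $3$.

*Step 2: the driver.* The following construction is modeled on Babenko's conditional basis [17]. Put
$$\beta=\frac12-\frac1{8q},\qquad\sigma=\frac12+\frac1{8q},\qquad c=\frac{\sin\pi\beta}{\pi},\qquad T_{im}=\frac c{\beta+m-i}\quad(i,m\ge1).$$
This is the Toeplitz operator with symbol $e^{\mathrm i\beta(\theta-\pi)}$, $0<\theta<2\pi$. The symbol has modulus one and real part at least $\eta=\cos\pi\beta$. Hence $\|Id-\eta T\|\le\sin\pi\beta<1$.

Let $\zeta^0=(m^{-\sigma})_{m\ge1}\in\ell^2$. Let $\zeta^{(j)}$ agree with $\zeta^0$ in coordinates $m\ge j$ and satisfy $(T\zeta^{(j)})_i=0$ for $i<j$. It exists and is unique, because the leading sections of $T$ are invertible. Put $\rho_j=(T\zeta^{(j)})_j$, which is a bounded linear functional of the tail of $\zeta^0$.

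To compute this functional, consider for $m\ge j$ the rational function
$$R_m(s)=\frac c{\beta+m-s}\prod_{i<j}\frac{s-i}{s-i-\beta}\prod_{i<j}\frac{m-i}{m-i+\beta}.$$
Its partial fraction expansion is $\sum_nc\,\zeta_n/(\beta+n-s)$, where $\zeta$ is supported on $\{1,\dots,j-1,m\}$ and $\zeta_m=1$. Thus $(T\zeta)_i=R_m(i)$, which vanishes for $i<j$. It follows that
$$\rho_j=\sum_{m\ge j}m^{-\sigma}R_m(j).$$
All terms are positive. At $s=j$, the first product is at least $\exp(\beta\sum_{n<j}1/n)\ge j^\beta$. For $2j\le m<3j$, the second product is at least $e^{-\beta}\ge1/2$, and $\beta+m-j\le2j$. Hence
$$\rho_j\ge\frac c4\,j^\beta(3j)^{-\sigma}\ge\frac c{12}\,j^{-1/(4q)}.\tag{17}$$

*Step 3: the operator.* Divide the coordinates into groups $(\zeta_j,y_j)\in\mathbb R\times\mathbb R^2$, $j\ge1$, and define
$$F_1(\zeta,y)=\Big(\zeta-\eta T\zeta,\ \big(y_j-Wy_j+\epsilon\zeta_j(1,0)^\top\big)_{j\ge1}\Big).$$
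For small $\epsilon>0$, this is a linear strict contraction. Start from $(\zeta^0,0)$. At each iteration, select group $j$ with probability proportional to a weight $w_j$, and then one of its three coordinates uniformly. For any positive summable weights, Theorem 2 gives $\mathbb E\|x_k\|^2\to0$.

*Step 4: the weights.* The evolution of $\zeta$ depends only on the order in which its own coordinates are activated. Set $w_1=1$, and suppose that $w_1,\dots,w_{j-1}$ have been chosen.

Consider the iteration that activates only $\zeta_1,\dots,\zeta_{j-1}$, with probabilities proportional to these weights. It is the coordinate iteration of an affine strict contraction, so it converges in mean square to $\zeta^{(j)}$ by Theorem 2. Choose $L_j\ge1$ such that, after any fixed number $L\ge L_j$ of its steps,
$$\mathbb P\big((T\zeta)_j<\rho_j/2\big)\le2^{-j}.$$
Set $w_j=2^{-j}w_{j-1}/L_j$. These choices ensure $\sum_{i\ge j}w_i\le2w_j$.

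In the full iteration, let $L$ be the number of activations of $\zeta$ before the first one with index at least $j$. Given $L$, these activations have the law just considered. Moreover, $\mathbb P(L<L_j)\le2L_jw_j\le2^{1-j}$. The probability that the next index exceeds $j$ is at most $2w_{j+1}/w_j\le2^{-j}$.

By the Borel–Cantelli lemma, a.s. for all large $j$ the first update of $\zeta_j$ subtracts at least $\alpha\eta\rho_j/2$ from $j^{-\sigma}$. By (17), its value $\zeta_j^+$ after that update satisfies
$$|\zeta_j^+|\ge c_1\,j^{-1/(4q)}\tag{18}$$
for all large $j$, where $c_1>0$ is a constant.

*Step 5: amplification.* Put $n_j=\lfloor(\log_3j)/(2q)\rfloor$. Let $E_j$ be the event that the first activation in group $j$ is $\zeta_j$, and that the next $2qn_j$ activations in this group form $n_j$ cycles on $y_j$.

Every group is selected infinitely often, and the choices within groups are independent and uniform. The events $E_j$ are therefore independent, with
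$$\mathbb P(E_j)=3^{-1-2qn_j}\ge\frac1{3j}.$$
Hence infinitely many of them occur a.s.

On $E_j$, the coordinate $\zeta_j$ stays at $\zeta_j^+$ during these cycles. The vector $d=y_j-\epsilon\zeta_j^+(1,2)^\top$ follows the iteration of Step 1 and starts in its cone. After the cycles,
$$\|y_j\|\ge2\epsilon|\zeta_j^+|\,(3^{n_j}-1).$$
Since $3^{n_j}\ge j^{1/(2q)}/3$, this lower bound tends to infinity by (18). Thus $\sup_k\|x_k\|=\infty$ a.s. ∎

*Proof of Theorem 5.* The proof is a diagonal argument of the kind used for infinite matrices in [18]. Suppose that such an algorithm exists. All operators below have the form $F=Id-G$ with $G(x)=H(x-x^*)$, where $H$ is symmetric and injective and $0\preceq H\preceq Id$. Each is nonexpansive and has the unique fixed point $x^*$.

Start from $G^0=Id$ and $S_0=\emptyset$. Suppose that $G^{j-1}$ is the direct sum of a map on a finite set of coordinates $S_{j-1}$ and the identity on the others. Choose $l_j\notin S_{j-1}$ and put $\theta=j^{-2}$. Obtain $\tilde G^j$ from $G^{j-1}$ by replacing its $l_j$-th component with $\theta^2(x_{l_j}-j)/3$.

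On $\tilde G^j$, the $l_j$-th coordinate of the output converges a.s. to $j$. Hence there are an integer $k_j$ and a finite set $S_j'\supseteq S_{j-1}\cup\{l_j\}$ such that both of the following hold with probability at least $1-2^{-j}$:

- $\|x_{k_j}\|\ge j/2$;
- all queried indices and supports up to iteration $k_j$ lie in $S_j'$.

Choose $m_j\notin S_j'$ and set $S_j=S_j'\cup\{m_j\}$. Obtain $G^j$ from $\tilde G^j$ by replacing components $l_j$ and $m_j$ with
$$\frac13\begin{pmatrix}\theta^2&\theta\\\theta&2\end{pmatrix}\begin{pmatrix}x_{l_j}\\x_{m_j}-\theta j\end{pmatrix}.$$
Including the factor $1/3$, this matrix is positive definite with trace at most one. The first component is unchanged when $x_{m_j}=0$.

Let $G$ contain all these modifications. It has the required form, with $x^*=\sum_jj^{-1}e_{m_j}\in\ell^2$. For every $j$, the maps $G$ and $\tilde G^j$ give identical answers to all queries within $S_j'$. On $G$, the algorithm therefore has $\|x_{k_j}\|\ge j/2$ with probability at least $1-2^{-j}$. Its outputs are a.s. unbounded, which contradicts weak convergence. ∎

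## VI. Conclusion

This paper has analyzed the D-BKM iteration with exact evaluations, countably many blocks and arbitrary block probabilities. For periodic, jointly strongly connected schedules and uniformly power regular operators, the mean-square distance of the last iterate to the solution set is bounded by a multiple of $K(k)$, with a constant independent of the probabilities. Almost sure convergence can fail under the same hypotheses, and mean-square convergence can fail over general time-varying networks.

It remains open whether the logarithmic factor is needed under ordinary power regularity. The optimal dependence on $\kappa$ and the effect of inexact evaluations are also left for future work.
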